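# Judge-Aware Ranking under Arbitrary Comparison Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The judge-aware Bradley–Terry–Luce model ranks $N$ language models while learning the discrimination of $K$ judges. Existing normal approximations for its maximum likelihood estimator (MLE) fix the dimension and require stable sampling proportions. We analyze the unconstrained MLE under arbitrary designs. Let $d=N+K-2$, and let $1/\lambda$ be the largest Cramér–Rao variance of a sampled log-odds or a log-discrimination. For every fixed design and true parameter with $\lambda\ge Cd\log d$, the MLE exists uniquely with high probability, and every Wald statistic for a linear contrast is within $C\sqrt{d/\lambda}$ of standard normal in bounded-Lipschitz distance. The constants are universal, and the threshold is optimal up to the logarithm. For generic scores, we also determine exactly which designs identify the model, through a condition on partitions of the judge panel. With $N$ and $K$ fixed and generic scores, this condition decides consistency under every adaptive policy, with no minimum rate of exploration.

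## 1 Introduction

Leaderboards for large language models (LLMs) often rest on pairwise verdicts from other LLMs, and these judges are not equally informative. Xu et al. (2026) therefore fit a Bradley–Terry–Luce (BTL) model with one discrimination parameter per judge. Their main result, Theorem 3.4, gives consistency and asymptotic normality of the MLE. It assumes that $N$ and $K$ are fixed, that the likelihood is maximized over a compact set around the truth, and that comparisons are drawn i.i.d. from a distribution giving positive mass to every pair for every judge.

Real evaluation logs seldom look like this. A judge may see only a few models, a cheap judge may be queried far more often than an expensive one, and queries may depend on earlier verdicts. Xu et al. leave limited-overlap, highly imbalanced and adaptive designs open. The obstacle is that the log-likelihood is not concave and its information matrix can be arbitrarily ill-conditioned.

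We treat all three kinds of design. In terms of reciprocal discriminations, the change in each log-odds equals its linearization times a factor that depends only on the judge. This identity controls the likelihood on the whole parameter space without any condition number.

Our contributions are the following. (1) We characterize the designs that identify the model at generic scores. (2) We prove a finite-sample normal approximation for the unconstrained MLE, with universal constants, for arbitrary fixed designs, dimensions and parameters. (3) We show that the order of the remainder in its expansion is optimal. (4) In fixed dimension, we give a necessary and sufficient condition for consistency, and extend it to adaptive sampling at generic scores.

Section 2 discusses earlier work, Section 3 states the results, Section 4 examines their sharpness, and Section 5 concludes. Appendix A contains the proofs.

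## 2 Related Work

### 2.1 Pairwise Ranking on General Graphs

For homogeneous judges, Gao et al. (2023) develop inference on sparse random graphs. Han et al. (2026) treat general deterministic graphs, using a spectral gap condition, bounded scores and, for normality, a balancing condition. In that model the log-likelihood is concave and connectivity suffices for identification. Both properties fail when discriminations are unknown.

### 2.2 Heterogeneous Judges

The model studied here also appears in Jin et al. (2020), who analyze alternating gradient descent. The closest successor to Xu et al. is Yu et al. (2026), who add a low-rank disagreement term. Their limit theorem has fixed dimension, convergent sampling fractions and a connected graph for each judge. Their appendix allows disconnected graphs, provided unidentified local perturbations are ruled out. Li et al. (2026) study efficient inference for low-rank score tensors under random sampling.

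We keep the scalar-discrimination model. Within it, we determine when unidentified perturbations exist, and we drop the restrictions on sampling fractions and dimension.

### 2.3 Likelihood Theory and Combinatorial Tools

For adaptive experiments on a finite design space, Pronzato (2009) proves strong consistency on compact parameter sets when the accumulated discrepancy between parameters outgrows $\log\log T$, where $T$ is the sample size. At generic scores we need no such growth. Our stability condition for adaptive normality is of the type used by Lai and Wei (1982).

Several proof ideas come from elsewhere. Linear-fractional structure is familiar from multiview geometry (Hartley and Schaffalitzky, 2004). The division into local and global bounds follows Spokoiny (2012), and the global bound adapts the likelihood-ratio method of Wong and Shen (1995). Expansion around the linearized estimator is also used by Han et al. (2026). The dimension formula behind Theorem 3.1 is due to Lovász (1977); see also Raz and Wigderson (2019). Our contribution there is the reduction to that formula.

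## 3 Model and Method

### 3.1 Problem Setup and Model

Let $N,K\ge2$. A *cell* is a triple $e=(i,j,k)$ with $1\le i<j\le N$ and $k\in[K]$, and $\mathcal X$ is the set of cells. In a formula involving $e$, the letters $i,j,k$ denote its entries. In cell $e$, judge $k$ prefers $i$ to $j$ with probability
$$\sigma(\eta_e),\qquad \eta_e=\gamma_k(s_i-s_j),\qquad \sigma(x)=1/(1+\exp(-x)),\qquad \gamma_k>0.$$

Put $\tau_k=1/\gamma_k$ and fix a probability vector $\omega$. For example, $\omega=(1,0,\dots,0)$ makes judge 1 the reference. The parameter space is
$$\Phi=\Big\{\phi=(s,\tau):\ \sum_i s_i=0,\ \sum_k\omega_k\tau_k=1,\ \tau_k>0\text{ for all }k\Big\}.$$
Its space of directions $V$ has dimension $d=N+K-2$. The parameter of Xu et al., normalized by $\sum_k\log\gamma_k=0$, is $\theta=(s/\bar\tau,(\bar\tau/\tau_k)_k)$, where $\bar\tau$ is the geometric mean of $\tau$. The map $\phi\mapsto\theta$ is an analytic diffeomorphism.

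Let $\phi_0=(s_0,\tau_0)$ be the truth and $\eta_{0e}=\eta_e(\phi_0)$. For $v=(u,\nu)\in V$, define the linear forms
$$a_k(v)=\nu_k/\tau_{0k},\qquad y_e(v)=(u_i-u_j-\eta_{0e}\nu_k)/\tau_{0k}.$$
Substitution gives, whenever $\phi_0+v\in\Phi$,
$$x_e(v):=\eta_e(\phi_0+v)-\eta_{0e}=\frac{y_e(v)}{1+a_k(v)}.\tag{1}$$

A set $A\subseteq\mathcal X$ *identifies* $\phi_0$ if no other point of $\Phi$ has the same log-odds on $A$. For $J\subseteq[K]$, form the graph on $[N]$ whose edges are the pairs that $A$ assigns to judges in $J$. Let $r_A(J)$ be $N$ minus its number of connected components. Call $A$ *linked* if every judge has a cell in $A$ and
$$\sum_{J\in\mathcal P}\big(r_A(J)-1\big)\ge N-2\quad\text{for every partition }\mathcal P\text{ of }[K].\tag{2}$$

Finally, let $L_A(s):\mathbb R^N\times\mathbb R^K\to\mathbb R^A$ be the map
$$L_A(s)(u,a)=\big(u_i-u_j-a_k(s_i-s_j)\big)_{e\in A}.$$
Call $s$ *generic* if it maximizes the rank of $L_A(s)$ for every $A$. Nongeneric scores lie in the zero set of a nonzero polynomial in the score differences, so they form a null set.

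**Theorem 3.1 (Identifiability).**

1. *For every $\phi_0$ and $A$, the following are equivalent: $A$ identifies $\phi_0$; it does so within some neighborhood of $\phi_0$; a design with support $A$ has nonsingular Fisher information at $\phi_0$.*
2. *If $A$ identifies some parameter, then $A$ is linked. If $A$ is linked, then it identifies every parameter with generic scores.*

The minimum over partitions in (2) is computable in polynomial time (Raz and Wigderson, 2019, Theorem 1.6).

### 3.2 Maximum Likelihood Estimation

Suppose cell $e$ is sampled $n_e$ times and yields $Y_e$ wins for $i$. Let $\Omega=\{e:n_e>0\}$ and $T=\sum_e n_e$. An MLE $\hat\phi$ is a maximizer over all of $\Phi$ of
$$\mathcal L(\phi)=\sum_{e\in\Omega}\big[Y_e\eta_e(\phi)-n_e\log(1+\exp\eta_e(\phi))\big].$$

Write $p_e=\sigma(\eta_{0e})$ and $w_e=n_ep_e(1-p_e)$. The Fisher information $\mathcal I$ on $V$ and a maximum-type size of a direction are given by
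$$\|v\|^2=v^\top\mathcal Iv=\sum_{e\in\Omega}w_ey_e(v)^2,\qquad |v|_*=\max\Big\{\max_{e\in\Omega}|y_e(v)|,\ \max_k|a_k(v)|\Big\}.$$
We write $|v|$ for the Euclidean norm.

If $\mathcal I$ is nonsingular, a linear form $g$ on $V$ has Cramér–Rao standard deviation $\operatorname{sd}(g)=\sup_{\|h\|=1}g(h)$. Define
$$\frac1\lambda=\max\Big\{\max_{e\in\Omega}\operatorname{sd}(y_e)^2,\ \max_k\operatorname{sd}(a_k)^2\Big\},\qquad\text{so that}\quad |v|_*\le\frac{\|v\|}{\sqrt\lambda}.\tag{3}$$
Set $\lambda=0$ if $\mathcal I$ is singular.

The linearized error is $z=\mathcal I^{-1}\nabla\mathcal L(\phi_0)$. The Wald statistic is $Z_g=g(\hat\phi-\phi_0)/\widehat{\operatorname{sd}}(g)$, where $\widehat{\operatorname{sd}}$ uses the information at $\hat\phi$. Score differences are examples of linear forms.

### 3.3 Finite-Sample and Asymptotic Properties

In a *fixed design*, the counts are nonrandom and the outcomes are independent. Random designs chosen without looking at outcomes are covered by conditioning.

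**Theorem 3.2 (Normal approximation for every fixed design).** *There are universal constants $C,c>0$ such that the following hold for all $N,K\ge2$, all $\phi_0\in\Phi$, and all fixed designs with $\lambda\ge Cd\log d$.*

1. ***Existence:*** *with probability at least $1-C\exp(-c\lambda)$, there is exactly one MLE.*
2. ***Expansion:***
$$\mathbb E\min\{1,\|\hat\phi-\phi_0-z\|\}\le C\sqrt{d/\lambda}.$$
3. ***Normality:*** *for every nonzero linear form $g$ and every $1$-Lipschitz $f$ with $|f|\le1$,*
$$|\mathbb Ef(Z_g)-\mathbb Ef(G)|\le C\sqrt{d/\lambda},\qquad G\sim\mathcal N(0,1).$$

*If the likelihood is instead maximized over $\phi_0+\mathcal B$, where $\mathcal B=\{v:|v|_*\le1/2\}$, the same conclusions hold under $\lambda\ge Cd$.*

When there is no unique maximizer, the minimum in part 2 is read as $1$. An undefined $Z_g$ is read as $0$.

The design and the parameter enter only through $\lambda$. Cells may be observed just once, each judge's graph may be disconnected, and counts may differ by arbitrary factors.

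Now fix $N$ and $K$. A *policy* chooses the cell $X_t$ from earlier records and independent randomness. Given the past and $X_t=e$, the outcome is Bernoulli$(p_e)$. Define the *bottleneck count*
$$m_T=\max\big\{m\ge1:\ \{e:n_e\ge m\}\text{ identifies }\phi_0\big\},$$
with $m_T=0$ if there is no such $m$. For generic scores, $m_T\to\infty$ exactly when the cells sampled infinitely often form a linked set.

**Theorem 3.3 (Consistency and asymptotic normality).** *Fix $N$, $K$, $\phi_0$ and a policy.*

1. ***Necessity:*** *if $\mathbb P(m_T\to\infty)<1$, no estimator is consistent throughout a neighborhood of $\phi_0$.*
2. ***Consistency:*** *if $s_0$ is generic, then almost surely on $\{m_T\to\infty\}$ an MLE exists for all large $T$, and every MLE satisfies*
$$|\hat\phi_T-\phi_0|=O\big(\sqrt{\log\log m_T/m_T}\big).$$
3. ***Asymptotic normality:*** *suppose $m_T\to\infty$ almost surely, and that one of the following holds:*
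   - *the design is fixed, $\phi_0$ is arbitrary, and $\bar{\mathcal I}_T:=\mathcal I_T$;*
   - *$s_0$ is generic, and $\bar{\mathcal I}_T^{-1/2}\mathcal I_T\bar{\mathcal I}_T^{-1/2}\xrightarrow{p}\mathrm{Id}$ for some nonrandom positive definite $\bar{\mathcal I}_T$.*

   *Then there is a unique MLE with probability tending to one, it is consistent, and*
$$\bar{\mathcal I}_T^{1/2}(\hat\phi_T-\phi_0)\xrightarrow{d}\mathcal N(0,\mathrm{Id}),\qquad Z_g\xrightarrow{d}\mathcal N(0,1)\quad\text{for every linear }g\ne0.$$

These results transfer to the original normalization.

**Corollary 3.4 (Other parametrizations).**

1. *Let the cells be i.i.d. from any distribution $\pi$. If the support of $\pi$ identifies $\phi_0$, the unconstrained MLE satisfies $\sqrt T(\hat\theta_T-\theta_0)\xrightarrow{d}\mathcal N(0,\Sigma_{\theta_0})$, where $\Sigma_{\theta_0}$ is the Cramér–Rao covariance per comparison. Otherwise no estimator is consistent throughout a neighborhood of $\theta_0$.*
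2. *Let $g$ be a nonconstant real-analytic function on $\Phi$, such as a coordinate of $\theta$. For almost every $\phi_0$, the delta-method Wald statistic for $g$ is asymptotically standard normal under every design covered by Theorem 3.3(3).*

Full support identifies every parameter with $s_0\ne0$ (Xu et al., 2026, Corollary 3.3). Part 1 therefore gives the conclusion of their Theorem 3.4 without compactness and under the weakest possible support condition.

## 4 Examples and Sharpness

### 4.1 Limited Overlap

Take five models and give three judges the pairs $\{14,25\}$, $\{24,35\}$ and $\{34,15\}$. No pair is shared, and each judge sees two disjoint pairs. One judge has $r_A=2$, while two or three have $r_A=4$. Thus (2) holds, and these $d=6$ cells identify the model at generic scores.

Distinct scores cannot replace genericity. Give two judges the pairs $\{12,34\}$ and $\{23,14\}$ among four models. This set is linked. Summing around the cycle shows that $L_A(s)(u,a)=0$ is solvable for $u$ exactly when
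$$(a_1-a_2)(s_1-s_2+s_3-s_4)=0.$$
Identification therefore fails exactly when $s_1+s_3=s_2+s_4$.

### 4.2 Optimality of the Remainder

Let $K=2$, $\omega=(1,0)$, $\tau_0=(1,1)$, and $s_{0i}-s_{0N}=1$ for $i<N$. Sample each cell $(i,N,1)$, and the cell $(1,N,2)$, exactly $n\ge N$ times. Put $p=\sigma(1)$ and $w=np(1-p)$. The $y_e$ are coordinates on $V$ with information $w\,\mathrm{Id}$, and $a_2=y_{(1,N,1)}-y_{(1,N,2)}$. Hence $d=N$ and $\lambda=w/2$.

Let $N\to\infty$ and $\bar p_e=Y_e/n$. Hoeffding's inequality gives $\max_e|\bar p_e-p|\to0$ in probability. So, with probability tending to one, the MLE reproduces every empirical log-odds and lies in $\phi_0+\mathcal B$. The logit is strongly convex near $p>1/2$, so for the cells of judge 1,
$$y_e(\hat\phi-\phi_0-z)=\operatorname{logit}\bar p_e-\operatorname{logit}p-\frac{\bar p_e-p}{p(1-p)}\ge c(\bar p_e-p)^2.$$
Take $g=\sum_{i<N}y_{(i,N,1)}$, for which $\operatorname{sd}(g)^2=(N-1)/w$. By Chebyshev's inequality, with probability tending to one,
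$$\|\hat\phi-\phi_0-z\|\ge \frac{g(\hat\phi-\phi_0-z)}{\operatorname{sd}(g)}\ge c'\sqrt{d/\lambda}.$$
This matches Theorem 3.2(2).

Moreover, $\widehat{\operatorname{sd}}(g)/\operatorname{sd}(g)\xrightarrow{p}1$ and $g(z)/\operatorname{sd}(g)\xrightarrow{d}\mathcal N(0,1)$. If $\lambda/d$ stays bounded, $Z_g$ is therefore not asymptotically standard normal.

### 4.3 Ties

Genericity cannot be omitted from Theorem 3.3(2). Let $N=3$, $K=2$, $\omega=(1,0)$, $\tau_0=(1,1)$ and $s_{01}=s_{02}\ne s_{03}$. By round $n$, let each judge have compared $(1,2)$ exactly $n$ times and $(1,3)$ exactly $m$ times, where $m\to\infty$ and $m=o(\log\log n)$. Then $m_T\to\infty$.

Let $\xi_1,\xi_2$ be the two centered win counts on $(1,2)$, and let $w=n/4$. By the bivariate law of the iterated logarithm, almost surely $(\xi_1,\xi_2)/\sqrt{2w\log\log n}\to(1,2)/\sqrt5$ along a subsequence. On compact parameter sets, the pair $(1,3)$ contributes $O(m)$ to the log-likelihood ratio.

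Along this subsequence, any parameters converging to $\phi_0$ have log-likelihood ratio at most
$$(1+o(1))\frac{(\xi_1+\xi_2)^2}{4w}=(0.9+o(1))\log\log n.$$
Taking $\tau_2=1/2$ and optimizing $s_1-s_2$ achieves
$$(1+o(1))\frac{(\xi_1+2\xi_2)^2}{10w}=(1+o(1))\log\log n.$$
Hence, almost surely, the MLE does not converge to $\phi_0$.

## 5 Conclusion and Discussion

For the judge-aware model, a partition condition decides generic identifiability, the bottleneck count decides consistency, and $d/\lambda$ controls the accuracy of Wald inference. None of these results requires compactness or balanced sampling.

Some limitations remain. We do not know whether the factor $\log d$, which serves only to exclude distant maximizers, is necessary. Since $\lambda\le T/(4d)$, the bound in Theorem 3.2 vanishes only when $T\gg d^2$. Particular contrasts or bias-corrected estimators may need less data. The adaptive results have fixed dimension, and we do not analyze algorithms for finding the MLE.

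## Impact Statement

This work is theoretical. It can help evaluators check whether a query plan supports a leaderboard. The guarantees assume a correctly specified model and do not protect against biases shared by the judges.

## References

- Chen, L. H. Y., Goldstein, L., and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer.
- Gao, C., Shen, Y., and Zhang, A. Y. (2023). Uncertainty quantification in the Bradley–Terry–Luce model. *Information and Inference*.
- Hall, P., and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.
- Han, R., Luo, Y., and Xu, Y. (2026). Bradley–Terry model under general comparison graphs. arXiv:2610.06237.
- Hartley, R., and Schaffalitzky, F. (2004). $L_\infty$ minimization in geometric reconstruction problems. *CVPR*.
- Jin, T., Xu, P., Gu, Q., and Farnoud, F. (2020). Rank aggregation via heterogeneous Thurstone preference models. *AAAI*.
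- Lai, T. L., and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*.
- Li, J., Simchi-Levi, D., and Sun, W. W. (2026). LLM evaluation as tensor completion: Low rank structure and semiparametric efficiency. arXiv:2604.05460.
- Lovász, L. (1977). Flats in matroids and geometric graphs. In *Combinatorial Surveys*.
- Pronzato, L. (2009). Asymptotic properties of nonlinear estimates in stochastic models with finite design space. *Statistics & Probability Letters*.
- Raz, O. E., and Wigderson, A. (2019). Subspace arrangements, graph rigidity and derandomization through submodular optimization. arXiv:1901.09423.
- Spokoiny, V. (2012). Parametric estimation. Finite sample theory. *Annals of Statistics*.
- Wong, W. H., and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*.
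- Xu, M., Tan, X., Wu, J., and Zhou, D. (2026). A judge-aware ranking framework for evaluating large language models without ground truth. arXiv:2601.21817.
- Yu, S., Wang, Y., Chen, Y., Li, G., and Du, J.-H. (2026). Heterogeneous judge-aware ranking with sensitivity, disagreement, and confidence. arXiv:2605.05073.

## Appendix A. Proofs of Main Results

### A.1 Proof of Theorem 3.1

*Part 1.* By (1), $\phi_0+v$ has the same log-odds on $A$ as $\phi_0$ exactly when $y_e(v)=0$ for all $e\in A$. These equations define a linear subspace, the kernel of the information. Since $\phi_0+v\in\Phi$ for small $v$, each of the three statements says that this subspace is zero.

*Part 2, necessity.* Write $s=s_0$ and
$$U_k=\operatorname{span}\{\mathbf e_i-\mathbf e_j:(i,j,k)\in A\},\qquad W_k=U_k\cap s^\perp.$$
Let $U_J$ and $W_J$ be the sums of these spaces over $k\in J$. Then $\dim U_J=r_A(J)$. Consider
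$$\mathcal K=\{(u,a):u\perp\mathbf 1,\ u-a_ks\perp U_k\text{ for all }k\}.$$
It contains $(s,\mathbf 1)$. Under $\nu_k=\tau_{0k}a_k$, the kernel in part 1 is the intersection of $\mathcal K$ with the hyperplane $\sum_k\omega_k\tau_{0k}a_k=0$. This hyperplane does not contain $(s,\mathbf1)$. Thus $A$ identifies $\phi_0$ exactly when $\dim\mathcal K=1$.

If $s\perp U_k$ for some $k$, in particular if judge $k$ has no cell, then $(0,\mathbf e_k)\in\mathcal K$ and identification fails. Otherwise, $u\perp\mathbf1$ extends to an element of $\mathcal K$ exactly when $u\perp W_{[K]}$, and the extension is unique. In that case
$$\dim\mathcal K=N-1-\dim W_{[K]}.\tag{4}$$
Since $\dim W_J\le\dim(U_J\cap s^\perp)=r_A(J)-1$, identification implies (2).

*Part 2, sufficiency.* Let $A$ be linked and $s$ generic. The set $\{(i,j,1),(i,j,2)\}$ gives rank two exactly when $s_i\ne s_j$. So the entries of $s$ are distinct, and (4) applies.

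We prove the case of Lovász's formula that we need: every nonempty $J$ has a partition $\mathcal P$ with
$$\dim W_J=\sum_{J'\in\mathcal P}(r_A(J')-1).$$
For $J=[K]$, this together with (2) and (4) gives $\dim\mathcal K=1$.

Use induction on $|J|$. If $W_J=U_J\cap s^\perp$, as happens when $|J|=1$, take one block. Otherwise choose $u\perp W_J$ that is not orthogonal to $U_J\cap s^\perp$. There are numbers $a_k$ with $u-a_ks\perp U_k$ for $k\in J$. By the choice of $u$, they are not all equal.

Let $A'$ consist of the cells of $A$ with judges in $J$, and let $b\in\mathbb R^N$. By genericity, $L_{A'}(s+tb)$ has constant rank for small $t$. Projecting $(u,a)$ onto its kernel therefore gives a smooth curve through $(u,a)$. Differentiating at zero yields
$$\dot u-\dot a_ks-a_kb\perp U_k\qquad(k\in J).$$

Suppose $f_k\in W_k$ and $\sum_{k\in J}f_k=0$. Taking inner products with $f_k$ and summing gives $\langle b,\sum_k a_kf_k\rangle=0$. As $b$ is arbitrary, $\sum_k a_kf_k=0$. Iterating, $\sum_kP(a_k)f_k=0$ for every polynomial $P$. So the $f_k$ sum to zero over each level set $J'$ of $(a_k)_{k\in J}$. Hence $W_J$ is the direct sum of the spaces $W_{J'}$, and the induction hypothesis applies to each. ∎

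### A.2 Proof of Theorem 3.2

Constants in this subsection are universal, and $\lambda>0$. Put $\xi_e=Y_e-n_ep_e$ and $\|x\|_w^2=\sum_ew_ex_e^2$. With $\Omega_k$ the sampled cells of judge $k$, define
$$S_k(h)=\sum_{e\in\Omega_k}\xi_ey_e(h),\qquad M=\sup_{\|h\|=1}\sum_k|S_k(h)|.$$

The log-likelihood ratio is
$$F(v)=\mathcal L(\phi_0+v)-\mathcal L(\phi_0)=\sum_e\{\xi_ex_e(v)-D_e(x_e(v))\},$$
where $D_e(0)=D_e'(0)=0$ and $D_e''(x)=n_e\sigma'(\eta_{0e}+x)$. Gradients of $F$ are taken in the inner product of $\|\cdot\|$. Thus $\nabla F(0)=z$ and $\|z\|\le M$.

Since $|(\log\sigma')'|\le1$, for $|x|\le1$ we have
$$D_e(x)\ge w_ex^2/6,\qquad |D_e'(x)-w_ex|\le w_ex^2,\qquad |D_e''(x)-w_e|\le2w_e|x|.\tag{5}$$

The first lemma is deterministic.

**Lemma A.1 (Local analysis).** *There is $c_0>0$ such that, if $M\le c_0\sqrt\lambda$, then $F$ has a unique maximizer $\hat v$ on $\mathcal B$, and*
$$\|\hat v\|\le27M,\qquad \|\hat v-z\|\le2\|\nabla F(z)\|\le CM^2/\sqrt\lambda.$$
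*The information at $\phi_0+\hat v$ lies between $(1\pm CM/\sqrt\lambda)\mathcal I$.*

*Proof.* On the compact set $\mathcal B$, identity (1) gives $\frac23|y_e|\le|x_e|\le2|y_e|\le1$. Also $\sum_e\xi_ex_e=\sum_kS_k(v)/(1+a_k(v))$. Therefore
$$F(v)\le2M\|v\|-\tfrac2{27}\|v\|^2.$$
As $F(0)=0$, every maximizer has $\|v\|\le27M$. This settles the case $M=0$, so assume $M>0$.

Put $\epsilon=28M/\sqrt\lambda$. For small $c_0$, the ball $\|v\|\le28M$ lies in $\mathcal B$, and $|v|_*\le\epsilon$ on it. At a point $v$ of this ball, derivatives in a direction $h$ with $\|h\|=1$ satisfy
$$\dot x_e=\frac{y_e(h)-x_ea_k(h)}{1+a_k(v)},\qquad \ddot x_e=-\frac{2a_k(h)\dot x_e}{1+a_k(v)},\qquad \|\dot x-y(h)\|_w\le C\epsilon,\tag{6}$$
where the last bound uses (3). Now
$$\ddot F=\sum_e\xi_e\ddot x_e-\sum_eD_e'(x_e)\ddot x_e-\sum_eD_e''(x_e)\dot x_e^2.$$
The first sum is bounded in absolute value by
$$C\lambda^{-1/2}\sum_k\big(|S_k(h)|+\lambda^{-1/2}|S_k(v)|\big)\le C\epsilon.$$
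The second is bounded by $C\lambda^{-1/2}\|x\|_w\|\dot x\|_w\le C\epsilon$. The third is the information at $\phi_0+v$ in direction $h$, and equals $1+O(\epsilon)$ by (5) and (6).

So the Hessian is $-\mathrm{Id}+O(\epsilon)$ on the ball. For small $c_0$, the maximizer is unique and stationary, and strong concavity gives $\|\hat v-z\|\le2\|\nabla F(z)\|$. Integrating the Hessian from $0$ to $z$ gives $\|\nabla F(z)\|\le C\epsilon\|z\|$. ∎

Lemma A.1 alone would give a remainder of order $d/\sqrt\lambda$. The next lemma gains a factor $\sqrt d$.

**Lemma A.2 (Sharp remainder).** *For a fixed design with $\lambda\ge Cd$,*
$$\mathbb EM^2\le Cd,\qquad \mathbb P(M>c_0\sqrt\lambda)\le\exp(-c\lambda),\qquad \mathbb E\big[\|\nabla F(z)\|;\,M\le c_0\sqrt\lambda\big]\le C\sqrt{d/\lambda}.$$

*Proof.* *Step 1: the size of $M$.* Fix signs and a unit vector $h$. Then $\sum_k\pm S_k(h)$ is a sum of independent centered terms, one per comparison, bounded by $\lambda^{-1/2}$ and with total variance one. There are $2^K\le2^d$ sign choices, and the unit sphere has a $1/2$-net of size at most $5^d$. Bernstein's inequality gives
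$$\mathbb P\Big(M>C\sqrt{d+t}+C(d+t)/\sqrt\lambda\Big)\le\exp(-t)\qquad(t\ge0).$$
The first two claims follow.

*Step 2: moments of linear forms.* For a linear form $g$, we have $g(z)=\sum_e\beta_e\xi_e$ with
$$\sum_ew_e\beta_e^2=\operatorname{sd}(g)^2,\qquad |\beta_e|\le\operatorname{sd}(g)\operatorname{sd}(y_e)\le \operatorname{sd}(g)/\sqrt\lambda.$$
The fourth cumulant of $\xi_e$ is at most $w_e$. Hence
$$\mathbb Eg(z)^2=\operatorname{sd}(g)^2,\qquad \mathbb Eg(z)^4\le4\operatorname{sd}(g)^4,\qquad \sum_ew_e\operatorname{sd}(y_e)^2=d.\tag{7}$$
The last identity follows by summing $\|h_l\|^2$ over an orthonormal basis $h_1,\dots,h_d$.

*Step 3: residuals.* Let $r_e=\xi_e-w_ey_e(z)$. We claim that, for any nonrandom linear forms $f_e$,
$$\mathbb E\Big(\sum_er_ef_e(z)\Big)^2\le3\sum_ew_e\operatorname{sd}(f_e)^2.\tag{8}$$

Put $\zeta_e=\xi_e/\sqrt{w_e}$, and let $P$ be the orthogonal projection onto $\{(\sqrt{w_e}\,y_e(h))_e:h\in V\}$. Then $(r_e/\sqrt{w_e})_e=(\mathrm{Id}-P)\zeta$. Since $z$ is a linear function of $P\zeta$, we can write $(\sqrt{w_e}f_e(z))_e=B\zeta$ with $B=BP$ and $\|B\|_F^2=\sum_ew_e\operatorname{sd}(f_e)^2$.

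The sum in (8) is $\zeta^\top\Gamma\zeta$ for $\Gamma=(\mathrm{Id}-P)BP$. Its mean is $\operatorname{tr}\Gamma=0$. Because $\Gamma=\Gamma P$ and $P_{ee}=w_e\operatorname{sd}(y_e)^2\le w_e/\lambda$,
$$\Gamma_{ee}^2\le\frac{w_e}\lambda\sum_{e'}\Gamma_{ee'}^2.$$
The fourth cumulant of $\zeta_e$ is at most $1/w_e$. So the variance is at most
$$2\|\Gamma\|_F^2+\sum_e\Gamma_{ee}^2/w_e\le3\|B\|_F^2,$$
which proves (8).

*Step 4: the gradient.* Work on $\{M\le c_0\sqrt\lambda\}$. Let $a_k,y_e,x_e$ without arguments denote values at $z$. For a unit vector $h$,
$$\langle\nabla F(z),h\rangle=\sum_er_e\dot x_e+\sum_ew_e\rho_e\dot x_e,\qquad \rho_e=y_e-D_e'(x_e)/w_e.$$
By (1) and (5), $|\rho_e|\le C|y_e|(|y_e|+|a_k|)$. By (6), the second sum is at most $C\|\rho\|_w$ in absolute value. By (7), this contributes at most $C\sqrt{d/\lambda}$ in expectation.

For the first sum, put $R_k(h)=\sum_{e\in\Omega_k}r_ey_e(h)$. Then $\sum_kR_k(h)=0$ and $\sum_k|R_k(h)|\le M+\|z\|\le2M$. Therefore
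$$\sum_er_e\dot x_e=\sum_k\Big[\frac{R_k(h)}{1+a_k}-\frac{R_k(z)a_k(h)}{(1+a_k)^2}\Big]=-\Lambda(h)+O\Big(M\max_ka_k^2+\lambda^{-1/2}\sum_k|a_kR_k(z)|\Big),$$
where $\Lambda(h)=\sum_er_e\{a_k(z)y_e(h)+y_e(z)a_k(h)\}$ is linear in $h$. Applying (8) to each $\Lambda(h_l)$ gives
$$\mathbb E\sup_{\|h\|=1}\Lambda(h)^2=\sum_l\mathbb E\Lambda(h_l)^2\le12\sum_ew_e\operatorname{sd}(a_k)^2\operatorname{sd}(y_e)^2\le12d/\lambda.$$

Finally, (7) and (8) give
$$\sum_k\mathbb Ea_k^2\le K/\lambda,\qquad \mathbb E\max_ka_k^4\le4K/\lambda^2,\qquad \sum_k\mathbb ER_k(z)^2\le3d.$$
By Cauchy–Schwarz and $K\le d$, the $O(\cdot)$ term has expectation at most $Cd/\lambda\le C\sqrt{d/\lambda}$. ∎

**Lemma A.3 (No distant maximizer).** *For a fixed design with $\lambda\ge Cd\log d$, with probability at least $1-C\exp(-c\lambda)$ we have $F(v)<0$ for all $v\notin\mathcal B$ with $\phi_0+v\in\Phi$.*

*Proof.* *Step 1: separation.* Let
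$$\psi_e(v)=\arcsin\sqrt{\sigma(\eta_{0e}+x_e(v))},\qquad H(v)=\big(\sqrt{n_e}\,[\psi_e(v)-\psi_e(0)]\big)_{e\in\Omega}.$$
For $v\notin\mathcal B$, choose $t\in(0,1)$ with $|tv|_*=1/2$. By (1), each $x_e$ is monotone on the segment from $0$ to $v$. Since $d\psi/d\eta=\sqrt{\sigma'(\eta)}/2$,
$$|H(v)|\ge|H(tv)|\ge\tfrac12\exp(-\tfrac12)\cdot\tfrac23\|tv\|\ge\sqrt\lambda/10.\tag{9}$$

*Step 2: one cell.* Consider $n$ trials with success probability $\sin^2\psi$ and true value $\psi_0$. Let $\ell(\psi)$ be the square root of the likelihood ratio against $\psi_0$. Direct calculation gives
$$\mathbb E\ell(\psi)=\cos^n(\psi-\psi_0)\le\exp\{-n(\psi-\psi_0)^2/2\},\qquad \mathbb E\ell(\psi)^2=1,\qquad \mathbb E\ell'(\psi)^2=n.$$

Take a subinterval of $(0,\pi/2)$ lying on one side of $\psi_0$, with length at most $\epsilon/\sqrt n$, where $\epsilon\le1$. Let $\psi_1$ be its endpoint nearer to $\psi_0$, let $b=\sqrt n|\psi_1-\psi_0|$, and let $\ell^*$ be the supremum of $\ell$ on the interval. From $\ell^*\le\ell(\psi_1)+\int|\ell'|$ we obtain
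$$\mathbb E\ell^*\le\exp(-b^2/2)+\epsilon,\qquad \mathbb E(\ell^*)^2\le4.$$

The function $\ell$ is unimodal and $\ell(\psi_0)=1$. So $\ell^*=\ell(\psi_1)$ unless $\ell(\psi_1)\ge1$, an event of probability at most $\exp(-b^2/2)$. Cauchy–Schwarz then gives $\mathbb E\ell^*\le3\exp(-b^2/4)$. Use this bound when $\exp(-b^2/8)\le1/3$, and the earlier bound otherwise. In both cases,
$$\mathbb E\ell^*\le(1+3\epsilon)\exp(-b^2/8).\tag{10}$$

*Step 3: counting boxes.* Set $\epsilon=1/|\Omega|$, and tile $\mathbb R^\Omega$ by half-open boxes with vertices in $\epsilon\mathbb Z^\Omega$. For a box at distance $b$ from the origin, independence, (10) and Markov's inequality give
$$\mathbb P\big(F(v)\ge0\text{ for some }v\text{ with }H(v)\text{ in the box}\big)\le\exp(3-b^2/8).$$
Boxes have diameter at most one. By (9), only boxes with $b^2\ge\lambda/400$ matter.

For an integer $q\ge1$, the boxes with $b^2\le q$ are distinguished by at most $5|\Omega|^2\sqrt q$ coordinate thresholds. Each nontrivial threshold has the form $\eta_e\ge\kappa$, which is the half-space $s_i-s_j-\kappa\tau_k\ge0$. In dimension $d$, any $n$ half-spaces produce at most $(n+1)^d$ membership patterns. Since $|\Omega|\le d^3$, the range of $H$ meets at most $(6d^6\sqrt q)^d$ of these boxes.

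Grouping boxes by $q=\lceil b^2\rceil$, the failure probability is at most
$$\sum_{q\ge\lambda/400}(6d^6\sqrt q)^d\exp\{3-(q-1)/8\}.$$
When $\lambda\ge Cd\log d$, we have $d\log(6d^6\sqrt q)\le q/16$ throughout the sum. The sum is then at most $C\exp(-c\lambda)$. ∎

*Completion of the proof.* Outside an event of probability $C\exp(-c\lambda)$, Lemma A.1 applies and Lemma A.3 makes $\phi_0+\hat v$ the unique global maximizer. This proves part 1. Part 2 follows from Lemmas A.1 and A.2, since $\exp(-c\lambda)\le C\sqrt{d/\lambda}$.

On the same event, Lemma A.1 gives
$$\Big|Z_g-\frac{g(z)}{\operatorname{sd}(g)}\Big|\le C\|\hat v-z\|+\frac{CM}{\sqrt\lambda}\frac{|g(z)|}{\operatorname{sd}(g)}.$$
By Lemma A.2 and Cauchy–Schwarz, the expectation of the right side on that event is at most $C\sqrt{d/\lambda}$.

A sum of independent centered variables with total variance one is within Wasserstein distance $C\sum_t\mathbb E|\cdot|^3$ of $\mathcal N(0,1)$, the sum being over the third absolute moments of its terms (Chen et al., 2011). The terms of $g(z)/\operatorname{sd}(g)$, one per comparison, are bounded by $\lambda^{-1/2}$. So this distance is at most $C/\sqrt\lambda$, which proves part 3.

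For maximization over $\phi_0+\mathcal B$, Lemma A.3 is not needed. ∎

### A.3 Proof of Theorem 3.3

From now on, constants may depend on $N$, $K$, $\omega$ and $\phi_0$. There are finitely many identifying sets, so Theorem 3.1(1) gives
$$\mathcal I_T\succeq c\,m_T\,\mathrm{Id},\qquad \lambda\ge c\,m_T.\tag{11}$$

**Necessity.** With positive probability, the cells sampled infinitely often do not identify $\phi_0$. So there are a nonidentifying set $A$ and a time $t_0$ such that $\mathcal E=\{X_t\in A\text{ for all }t>t_0\}$ has positive probability. By Theorem 3.1(1), there is $\phi_1\ne\phi_0$, arbitrarily close to $\phi_0$, with the same log-odds on $A$.

On $\{X_t\in A\text{ for }t_0<t\le T\}$, the likelihood ratio of $\phi_1$ to $\phi_0$ is at least some $\kappa>0$ independent of $T$. Indeed, the policy factors cancel, and only the first $t_0$ outcomes contribute. If $\tilde\phi_T$ is consistent at $\phi_0$, then
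$$\mathbb P_{\phi_1}\big(|\tilde\phi_T-\phi_0|<|\phi_1-\phi_0|/2\big)\ge\kappa\,\mathbb P_{\phi_0}(\mathcal E)-o(1).$$
So it is not consistent at $\phi_1$.

**Consistency.** We will improve any distant parameter without changing the cells it already fits well.

**Lemma A.4 (Moving toward the truth).** *Let $s_0$ be generic. There are $\delta_*,C_1>0$ with the following property. If $A\subseteq\mathcal X$, $\phi\in\Phi$, and $|\eta_e(\phi)-\eta_{0e}|\le\delta\le\delta_*$ for all $e\in A$, then some $\phi'\in\Phi$ has the same log-odds as $\phi$ on $A$ and satisfies $|\phi'-\phi_0|\le C_1\delta$. If $A$ identifies $\phi_0$, then $\phi'=\phi$.*

*Proof.* If $A$ is empty, take $\phi'=\phi_0$. Otherwise let $L^\phi$ be the map
$$(u,\nu)\mapsto(u_i-u_j-\eta_e(\phi)\nu_k)_{e\in A}$$
on $\mathbb R^{N+K}$. It is $L_A(s)$ with rescaled columns, so genericity gives $\operatorname{rank}L^\phi\le\operatorname{rank}L^{\phi_0}$. The two maps differ by $O(\delta)$. For small $\delta_*$, Weyl's inequality shows that their ranks agree and that the nonzero singular values of $L^\phi$ are bounded below.

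Since $L^{\phi_0}\phi_0=0$, the orthogonal projection of $\phi_0$ onto $\ker L^\phi$ lies within $O(\delta)$ of $\phi_0$. Its $\tau$-entries are positive, and its log-odds on $A$ are those of $\phi$. Shifting and rescaling it into $\Phi$ moves it by $O(\delta)$ and gives $\phi'$.

If $A$ identifies $\phi_0$, the kernel has dimension two. It is then spanned by $(\mathbf1,0)$ and $\phi$, so $\phi'=\phi$. ∎

The successive outcomes of each cell can be realized as the entries of an i.i.d. sequence. Put $\mathrm{LL}(n)=\log\log(n+16)$. By the law of the iterated logarithm, almost surely there is a finite $B$ with $|\xi_e|\le B\sqrt{n_e\mathrm{LL}(n_e)}$ for all cells and times. Fix such a path with $m=m_T\to\infty$, and allow constants to depend on $B$.

Let $\epsilon=\sqrt{\mathrm{LL}(m)/m}$ and $f_e(x)=\xi_ex-D_e(x)$. Call $e$ *heavy* if $n_e\ge m$ and *light* otherwise. As $\mathrm{LL}(n)$ increases and $\mathrm{LL}(n)/n$ decreases, $|\xi_e|\le B\max(n_e,m)\epsilon$. We obtain three bounds:

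- (a) If $|x|\le\delta$ and $\epsilon\le\delta\le1$, then $f_e(x)\ge-C\max(n_e,m)\delta^2$.
- (b) If $e$ is heavy, $|x|\ge\delta$ and $C\epsilon\le\delta\le1$, then $f_e(x)\le-cn_e\delta^2$. This holds at $\pm\delta$ by (5), and farther out by concavity.
- (c) If $e$ is light and sampled, then $\sup_xf_e(x)\le\xi_e^2/w_e\le Cm\epsilon^2$, because Kullback–Leibler divergence is at most $\chi^2$-divergence. Unsampled cells have $f_e=0$.

Let $\delta_l=\beta^l\epsilon$ for a large constant $\beta$. For large $T$, even $\delta_{|\mathcal X|+1}$ is as small as needed. Take any $\phi\in\Phi$. By the pigeonhole principle, there is $0\le l\le|\mathcal X|$ such that no $|\eta_e(\phi)-\eta_{0e}|$ lies in $(\delta_l,\delta_{l+1}]$. Apply Lemma A.4 to
$$A=\{e:|\eta_e(\phi)-\eta_{0e}|\le\delta_l\}.$$
All log-odds of the resulting $\phi'$ are within $C\delta_l$ of the truth.

If $A$ contains every heavy cell, then it identifies $\phi_0$, and $\phi=\phi'$. Otherwise, compare the two log-likelihoods:

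- Cells in $A$ contribute equally.
- By (a) and (b), each heavy cell outside $A$ favors $\phi'$ by at least $n_e(c\beta^2-C)\delta_l^2$.
- By (a) and (c), each light cell favors $\phi$ by at most $Cm\delta_l^2$.

For $\beta$ large, independently of $T$ and $\phi$, this gives $\mathcal L(\phi')>\mathcal L(\phi)$.

So every point outside the closed ball of radius $C_1\beta^{|\mathcal X|}\epsilon$ about $\phi_0$ is strictly beaten by a point of that ball. For large $T$ the ball is a compact subset of $\Phi$. Hence maximizers exist, and all of them lie in it.

**Asymptotic normality.** For fixed designs, (11) and Theorem 3.2 give uniqueness, the Wald limit, and $\|\hat\phi_T-\phi_0-z\|\xrightarrow{p}0$. The Wasserstein bound in its proof is uniform in $g$, so $\mathcal I_T^{1/2}z\xrightarrow{d}\mathcal N(0,\mathrm{Id})$ by the Cramér–Wold device. Consistency follows from (11).

In the adaptive case, (11) and stability imply $\bar{\mathcal I}_T^{-1/2}\to0$. Fix a Euclidean unit vector $b\in V$ and put $h_T=\bar{\mathcal I}_T^{-1/2}b$. Then $\sum_kS_k(h_T)$ is a sum of martingale differences bounded by $C|h_T|\to0$. Their conditional variances sum to $h_T^\top\mathcal I_Th_T\xrightarrow{p}1$. These two conditions give convergence to $\mathcal N(0,1)$ (Hall and Heyde, 1980, Corollary 3.1). By Cramér–Wold and stability, $\bar{\mathcal I}_T^{1/2}z\xrightarrow{d}\mathcal N(0,\mathrm{Id})$.

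Each $S_k(h_T)$ has predictable variation at most $h_T^\top\mathcal I_Th_T$, so it is $O_p(1)$ by Lenglart's inequality. Letting $b$ range over a basis and using stability gives $M=O_p(1)$.

By part 2, MLEs eventually exist and lie in $\phi_0+\mathcal B$. Lemma A.1 applies to the realized counts. It gives uniqueness, $\|\hat\phi_T-\phi_0-z\|=o_p(1)$, and relative consistency of the plug-in information. Both limits follow by Slutsky's theorem. ∎

### A.4 Proof of Corollary 3.4

*Part 1.* Suppose the support identifies $\phi_0$, and condition on the sequence of cells. Almost surely $m_T\to\infty$, and $\mathcal I_T/T$ converges to the nonsingular information per comparison. Apply Theorem 3.3(3) for fixed designs, remove the conditioning by bounded convergence, and use the delta method for $\phi\mapsto\theta$. If the support does not identify $\phi_0$, then $m_T=0$ and Theorem 3.3(1) applies.

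*Part 2.* The ordinary delta method does not suffice, because different directions can converge at unrelated rates.

For each set $B$ of $d$ cells and each $e\in B$, form the Jacobian determinant of $(\eta_{e'})_{e'\in B}$ with $\eta_e$ replaced by $g$. These are finitely many analytic functions on the convex set $\Phi$. Discard the zero sets of those that do not vanish identically. This removes a null set. Fix $\phi_0$ outside it.

For large $T$, scan the sampled cells in decreasing order of $w_e$. Keep a cell when its form $y_e$ is linearly independent of those already kept. This produces a set $B$ of $d$ cells. Each skipped form is a combination of kept forms of at least its weight. The coefficients come from a finite list, so
$$\|h\|^2\le C\sum_{e\in B}w_ey_e(h)^2.\tag{12}$$

The functions $(\eta_e)_{e\in B}$ are local coordinates at $\phi_0$. Let $g_e(\phi)=\partial g/\partial\eta_e$ in these coordinates. By Cramer's rule and the choice of $\phi_0$, each $g_e$ either vanishes identically near $\phi_0$ or is nonzero at $\phi_0$. They do not all vanish, because $g$ is nonconstant and analytic. Thus
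$$g_e(\phi)=(1+o(1))\,g_e(\phi_0)\quad\text{as }\phi\to\phi_0,$$
uniformly over the finitely many possible $B$.

Let $g'=\sum_{e\in B}g_e(\phi_0)y_e$ be the differential of $g$ at $\phi_0$. Choosing $h$ with $y_e(h)=g_e(\phi_0)/w_e$ for $e\in B$ in (12) gives
$$\sum_{e\in B}g_e(\phi_0)^2/w_e\le C\operatorname{sd}(g')^2.\tag{13}$$

In both cases of Theorem 3.3(3), $M=O_p(1)$, so $\hat v=\hat\phi-\phi_0$ has $\|\hat v\|=O_p(1)$. The mean value theorem in these coordinates, identity (1), Cauchy–Schwarz and (13) give
$$|g(\hat\phi)-g(\phi_0)-g'(\hat v)|\le o_p(1)\sum_{e\in B}|g_e(\phi_0)y_e(\hat v)|=o_p(\operatorname{sd}(g')).$$

The differential of $g$ at $\hat\phi$ is $h\mapsto\sum_{e\in B}g_e(\hat\phi)\dot x_e$. By (6) and (13), it differs from $g'$ by $o_p(\operatorname{sd}(g'))$ uniformly on $\|h\|=1$. Together with Lemma A.1, this shows that the plug-in standard error is $(1+o_p(1))\operatorname{sd}(g')$. The Wald statistic for $g$ therefore equals $Z_{g'}+o_p(1)$, and Theorem 3.3(3) completes the proof. ∎
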